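# The memory needed for on-line maximum likelihood estimation with counting process observations

Claude

*Autonomous unpublished manuscript*

The on-line computation of the maximum likelihood estimate is considered for a counting process whose intensity is bounded away from zero and linear in $m\ge2$ parameters. Up to a scalar factor, the regressors are polynomials in exogenous covariates. These are periodic or i.i.d. from period to period, and fill a cube with a density bounded below. We prove that the least memory with which the estimate at time $t$ can be found within $t^{-\alpha}$, with prescribed probability, is of order $\log t$ for $0<\alpha\le1$. For $\alpha>1$ it is asymptotic to an explicit constant times $(\log t)^{d+1}/(\log\log t)^d$, where $d$ is the dimension of the projective variety of the regressors. Memory is the logarithm of the number of states, and computing time is not restricted. For regular analytic i.i.d. models on finite unions of cubes, only curved exponential families allow the threshold $\alpha=1$ to be passed with logarithmic memory.

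MATHEMATICS SUBJECT CLASSIFICATION: 60G55, 62L12, 62B05, 93E12.

KEY WORDS & PHRASES: counting process, recursive maximum likelihood, finite memory, sufficient statistic, Hilbert function.

## 1. Introduction

A recursive estimation algorithm is meant to reproduce the off-line estimate without keeping the observations. Spreij [12] pursued this aim for a counting process with intensity $p^T\phi_t$. For one parameter he found an exact recursion for the maximum likelihood estimate. For two or more he remarked that the exact equations do not close, and turned to an approximation. This leaves the question how well any on-line algorithm can do, and what it has to store.

Consistency and asymptotic normality of approximate recursions for this model were obtained in [12,13,14]. Such results concern the scale $t^{-1/2}$. A single observation moves the estimate by an amount of order $1/t$, and it is on this finer scale that efficient estimators are distinguished [7]. For ARMA processes Gerencsér [8] bounded the distance between the recursive and off-line estimates by a term of order $(\log t)/t$. Li and Song [11] study higher order tracking when the score is a function of a retained statistic. Memory bounds for testing and for estimating the parameter itself are found in [2,3,16]. The Darmois–Koopman–Pitman theorem [1] excludes exact smooth sufficient statistics of fixed dimension outside exponential families, but does not give the cost of approximate ones.

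The purpose of this paper is to determine that cost. Under the assumptions of section 2.1, accuracy $1/t$ takes memory of order $\log t$, whereas accuracy $t^{-\alpha}$ with $\alpha>1$ takes

$$(1+o(1))\,\frac{D}{(d+1)!}\Big(\frac2d\Big)^d\,\frac{((\alpha-1)\log t)^{d+1}}{(\log\log t)^d}.\tag{1.1}$$

Here $d$ and $D$ are the dimension and degree of the variety of the regressors. The lower bound covers all randomized and time-varying algorithms, with the probability of success averaged over $p$. The obstruction arises early. After about $(\log t)^d$ time units the data are too many to be kept, and the parameter is still too poorly known for a short Taylor expansion.

Polynomial summaries of a likelihood have been used before [9], and our count of Taylor coefficients follows the entropy calculations of [10]. The new points are the matching lower bound for random data and the localization that attains it.

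Section 2 contains the model and some known facts. The algorithm is derived in section 3 and analyzed in section 4. Section 5 gives the lower bound, and section 6 treats general analytic models.

## 2. Preliminary results

### 2.1 The model

Let $\Theta\subset\mathbb R^m$, $m\ge2$, be a closed cube, and let $Z=[0,1]^a$. Let $\varphi:\mathbb R^a\to\mathbb R^m$ be a polynomial map with linearly independent components, such that $p^T\varphi(z)>0$ on $\Theta\times Z$. Under $P_p$ the counting process $n$ has intensity

$$\lambda_t=p^T\phi_t,\qquad \phi_t=c_t\varphi(z_t).$$

The processes $z_t\in Z$ and $c_t$ are observed and predictable, and $c_t$ lies between two positive constants.

Put $\Phi_t=\int_0^t\phi_u\,du$. Let $\mu_t$ be the measure on $Z$ with a unit mass at $z_u$ for every event time $u\le t$. Up to a term free of $v$, the log-likelihood and its gradient are

$$\ell_t(v)=\int\log(v^T\varphi)\,d\mu_t-v^T\Phi_t,\qquad S_t(v)=F_{\mu_t}(v)-\Phi_t,\qquad F_\mu(v)=\int\frac{\varphi}{v^T\varphi}\,d\mu.\tag{2.1}$$

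The off-line estimate $\bar p_t$ maximizes $\ell_t$ over $\Theta$.

The upper bound needs only an excitation condition of the kind used in [12], which allows self-exciting regressors.

**(E)** $\liminf_{t\to\infty} t^{-1}\lambda_{\min}\big(\int_0^t\phi_u\phi_u^Tdu\big)>0$ a.s.

The lower bound needs the following condition, which implies (E) by the law of large numbers.

**(A)** The pieces $(c_t,z_t)_{i-1<t\le i}$ are i.i.d., with a law free of $p$. Given all of them, $n$ is a Poisson process. The measure $E\int_0^1 1\{z_t\in\cdot\}\,dt$ dominates a positive multiple of Lebesgue measure on $Z$.

The pieces in (A) may be deterministic.

Let $h(j)$ be the dimension of the space of functions $P\circ\varphi$, with $P$ a homogeneous polynomial of degree $j$. By Hilbert's theorem [5, Ch. 9], $h(j)$ is a polynomial in $j$ for large $j$, with leading term $Dj^d/d!$. The integers $d$ and $D$ are the dimension and degree of the projective variety parametrized by $\varphi$. Since $\varphi_1/\varphi_2$ is not constant, $h(j)\ge j+1$, so $d\ge1$. We write

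$$H(k)=\sum_{j=0}^kh(j)=\frac{Dk^{d+1}}{(d+1)!}+O(k^d).\tag{2.2}$$

For small $\epsilon>0$ put

$$\Lambda=\log\frac1\epsilon,\qquad \Psi(\epsilon)=\frac{D}{(d+1)!}\Big(\frac2d\Big)^d\frac{\Lambda^{d+1}}{(\log\Lambda)^d}.$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on fixed probability levels.

### 2.2 On-line algorithms

From now on $t$ is an integer, and $X_t$ is everything observed during $(t-1,t]$. An on-line algorithm has a state $M_t$ in a finite set $\mathcal M_t$, with $M_0$ fixed and

$$M_t=u_t(M_{t-1},X_t,\omega_t),\qquad \hat p_t=g_t(M_t)\in\Theta.$$

The maps $u_t,g_t$ are arbitrary measurable maps, and the $\omega_t$ are independent random numbers. The *memory* up to time $t$ is $\max_{s\le t}\log|\mathcal M_s|$. Division by $\log2$ converts it to bits.

### 2.3 Lemma

*Assume (E), and let $p$ be interior to $\Theta$. Put $\rho_t=t^{-1/2}\log t$, and let $C_1$ be twice a uniform upper bound for the intensity. Then $P_p$-a.s. there is a $\kappa>0$ such that for all large $t$:*

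*(i) $n_t\le C_1t$;*

*(ii) $-\nabla S_t(v)\ge\kappa tI$ for $|v-p|\le\rho_t$;*

*(iii) every $v\in\Theta$ with $\ell_t(v)\ge\ell_t(p)-1$ satisfies $|v-p|\le\rho_t/20$.*

*In particular, $|\bar p_t-p|\le\rho_t/20$ and $S_t(\bar p_t)=0$ eventually.*

**Proof.** A martingale with predictable variation at most $Ct$ is a.s. $o(\sqrt t\log t)$, by the $L^2$ convergence theorem and Kronecker's lemma. This gives (i) and $S_t(p)=o(t\rho_t)$. It also gives, for all $v\in\Theta$,

$$-\nabla S_t(v)\ge c\int_0^t\phi_u\phi_u^Tdn_u=c\int_0^t\phi_u\phi_u^T\lambda_u\,du+o(t).$$

By (E), the bound (ii) therefore holds on all of $\Theta$. Hence $\ell_t(v)-\ell_t(p)\le|S_t(p)||v-p|-\kappa t|v-p|^2/2$, which gives (iii). ∎

### 2.4 Facts on polynomials

Let $R$ be a real polynomial of degree at most $k$, $k\ge1$, and let $K\subset\mathbb R^b$ be a fixed cube. Lebesgue measure is written $|\cdot|$.

**(P1)** The sum $\|R\|_1$ of the absolute values of the coefficients is at most $C^k\sup_K|R|$.

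**(P2)** (Brudnyi and Ganzburg [4].) If $B\subset K$ has positive measure, then $\sup_K|R|\le(4b|K|/|B|)^k\sup_B|R|$. Applied to sublevel sets, this gives $\int_K\log(\sup_K|R|/|R|)\le Ck$ for $R\ne0$.

**(P3)** (Wongkew [15].) If $R\neq0$ and $k\tau\le1$, the points of $K$ within distance $\tau$ of $\{R=0\}$ have measure at most $Ck\tau$.

**(P4)** (Bézout.) A system of $N$ polynomial equations of degree at most $k$ in $N$ unknowns has at most $k^N$ solutions with nonsingular Jacobian.

## 3. Derivation of the algorithm

The algorithm replaces the past by a fictitious past with nearly the same score near the current estimate. We first count how many fictitious pasts are needed.

Fix $q\in\Theta$ and put $w=\varphi/q^T\varphi$. Choose $W\ge1$ such that $|w|\le W$ on $Z$ for every $q$. Let $\mathcal P_j$ be the space of functions $P(w)$ on $Z$, with $P$ homogeneous of degree $j$. It has dimension $h(j)$. Since $q^Tw=1$, we have $\mathcal P_{j-1}\subset\mathcal P_j$. For a signed measure $\mu$ define

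$$\|\mu\|_{(j)}=\sup\Big\{\Big|\int f\,d\mu\Big|:\ f\in\mathcal P_j,\ \sup_Z|f|\le1\Big\}.$$

For $|v-q|<1/W$ the geometric series gives

$$F_\mu(v)=\sum_{j\ge1}\int w\,\big(-(v-q)^Tw\big)^{j-1}d\mu,\tag{3.1}$$

$$|F_\mu(v)|\le\sum_{j\ge1}W^j|v-q|^{j-1}\|\mu\|_{(j)}.\tag{3.2}$$

An *$n$-configuration* is a sum of $n$ unit masses on $Z$.

### 3.1 Lemma

*Let $n\ge1$, $0<\eta<1$ and $\theta=2W\rho\le1/13$. Put*

$$k=1+\Big\lceil\frac{\log(4Wn/\eta)}{\log(1/\theta)}\Big\rceil.$$

*There is a set $\mathcal C(q,\rho,n,\eta)$ of at most $\theta^{-H(k)}$ $n$-configurations with the following property. For every $n$-configuration $\mu$, it contains a $\mu'$ with $|F_\mu(v)-F_{\mu'}(v)|\le\eta$ whenever $|v-q|\le\rho$.*

**Proof.** Put $r_j=n\theta^{k-j}$. We construct successively finer partitions of the $n$-configurations, such that the classes at level $j\le k$ have $\|\cdot\|_{(j)}$-diameter at most $2r_j$. At level $0$ one class suffices, since $\mathcal P_0$ consists of the constants.

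Take a class at level $j-1$ and fix a member $\mu_0$. For any member $\mu$, the Hahn–Banach theorem extends the restriction of $\mu-\mu_0$ to $\mathcal P_{j-1}$ to a functional on $\mathcal P_j$ of norm at most $2r_{j-1}\le r_j/2$. Thus on $\mathcal P_j$ the functional $\mu-\mu_0$ is within $r_j/2$ of one that vanishes on $\mathcal P_{j-1}$ and has norm at most $3n$.

The latter functionals form a ball in a space of dimension $h(j)-h(j-1)$. It is covered by at most

$$(1+12n/r_j)^{h(j)-h(j-1)}\le\theta^{-(k+1-j)(h(j)-h(j-1))}$$

balls of radius $r_j/2$. This splits the class as required. Summation by parts shows that level $k$ has at most $\theta^{-H(k)}$ classes. Choose one member from each.

If $\mu,\mu'$ lie in the same final class, then $\|\mu-\mu'\|_{(j)}\le2r_j$ for all $j$, since for $j>k$ the trivial bound $2n$ suffices. By (3.2),

$$|F_\mu(v)-F_{\mu'}(v)|\le\sum_{j\ge1}W(\theta/2)^{j-1}\,2n\theta^{k-j}=4Wn\theta^{k-1}\le\eta.\qquad∎$$

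For $n=0$ we let $\mathcal C$ consist of the zero measure.

### 3.2 Algorithm

Given a small $\epsilon$, put

$$t_0=\lceil\Lambda^d/(\log\Lambda)^{d+1}\rceil,\qquad \eta_t=\epsilon/(\Lambda t^2).$$

The state contains $n_t$, a vector $\hat\Phi_t$ and an $n_t$-configuration $\hat\mu_t$, all initially zero. Let $\hat\ell_t,\hat S_t$ be given by (2.1) with $\hat\mu_t,\hat\Phi_t$ in place of $\mu_t,\Phi_t$. If ever $n_t>C_1\max(t,t_0)$, the algorithm enters an absorbing failure state. Otherwise it proceeds as follows.

1. Round $\hat\Phi_{t-1}+\Phi_t-\Phi_{t-1}$ to a grid, with error at most $\eta_t$. The result is $\hat\Phi_t$.

2. If $t\le t_0$, round the covariate of each new event to a grid of mesh $\epsilon^2$ in $Z$, and add it to $\hat\mu_{t-1}$. Let $\hat p_t$ maximize $\hat\ell_t$ over $\Theta$.

3. If $t>t_0$, round $\hat p_{t-1}$ to a grid point $q_t\in\Theta$, with error at most $1/t$. Let $\hat\mu_t$ be the member of $\mathcal C(q_t,\rho_t,n_t,\eta_t)$ that approximates $\hat\mu_{t-1}+\mu_t-\mu_{t-1}$. Store $q_t$ and the index of $\hat\mu_t$. Let $\hat p_t$ minimize $|\hat S_t(v)|$ over $v\in\Theta$ with $|v-q_t|\le\rho_t/4$.

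**3.3.** The choice of $t_0$ can be understood as follows. At time $s$, keeping the data costs about $s\Lambda$. The summary of lemma 3.1 costs about

$$\frac D{(d+1)!}\frac{\Lambda^{d+1}}{(\frac12\log s)^d}.$$

The first cost increases and the second decreases. They meet when $\log s\sim d\log\Lambda$, and the common value is then about $\Psi(\epsilon)$.

## 4. Convergence proof

### 4.1 Theorem

*Consider the model of section 2.1 and assume (E). Then algorithm 3.2 has the following properties as $\epsilon\to0$.*

*(a) Its memory up to time $t$ is at most $(1+o(1))\Psi(\epsilon)+C\log t$, uniformly in $t$.*

*(b) For every interior $p$,*

$$P_p\big(|\hat p_t-\bar p_t|\le\epsilon/t\ \text{ for all }t>t_0\big)\to1.$$

**Proof.** (a) The quantities $n_t,\hat\Phi_t,q_t$ take memory $O(\Lambda+\log t)$. For $t\le t_0$, the configuration takes $O(t_0\Lambda)=o(\Psi)$.

For $t>t_0$ put $l=\log(1/(2W\rho_t))$. Uniformly in such $t$,

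$$l=(\tfrac12+o(1))\log t\ge(\tfrac d2-o(1))\log\Lambda.$$

The integer $k$ of lemma 3.1 is therefore at most $\Lambda/l+C$. By (2.2), the index of $\hat\mu_t$ takes memory at most

$$lH(k)\le\frac D{(d+1)!}\frac{\Lambda^{d+1}}{l^d}+C\Lambda^d+Cl\le(1+o(1))\Psi+C\log t.$$

(b) With probability tending to one, the assertions of lemma 2.3 hold for all $t\ge t_0$ with $\kappa=10/\Lambda$. We work on this event, with $\epsilon$ small. The failure state is then never entered.

At time $t_0$ we have $\sup_\Theta|\hat\ell_{t_0}-\ell_{t_0}|\le Ct_0\epsilon^2+C\epsilon\le1/2$. Lemma 2.3(iii) gives $|\hat p_{t_0}-p|\le\rho_{t_0}/20$. Thus

$$|q_u-p|\le\rho_u/8\tag{4.1}$$

holds for $u=t_0+1$.

Suppose that (4.1) holds for $t_0<u\le t$. Write $B(q,\rho)$ for a closed ball. Since $\rho_u$ decreases in this range,

$$\bar p_t\in B(q_t,\rho_t/4)\subset B(p,\rho_t/2)\subset B(q_u,\rho_u)\qquad(t_0<u\le t).$$

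All earlier approximations are therefore valid on $B(p,\rho_t/2)$. Their errors add, so on this ball

$$|\hat S_t-S_t|\le Ct_0\epsilon^2+2\sum_u\eta_u\le5\epsilon/\Lambda.$$

Since $S_t(\bar p_t)=0$, the definition of $\hat p_t$ gives $|S_t(\hat p_t)|\le10\epsilon/\Lambda$. Lemma 2.3(ii) now yields $|\hat p_t-\bar p_t|\le\epsilon/t$. Finally,

$$|q_{t+1}-p|\le\rho_t/20+2/t\le\rho_{t+1}/8,$$

which completes the induction. ∎

## 5. The lower bound

We show that two pasts leading to the same state must often have nearly the same score function, and that such pairs are very rare. Three lemmas are needed. The first is a form of Yomdin's discrete Remez inequality [17].

### 5.1 Lemma

*For each $\beta>0$ there are $c,C>0$ with the following property. Let $R$ be a polynomial on $\mathbb R^m$ of degree at most $k$, and let $k\tau\le c$. Suppose that the points of $[-\frac12,\frac12]^m$ within distance $\tau$ of $\{|R|\le\gamma\}$ have measure at least $\beta$. Then $\|R\|_1\le C^k\gamma$.*

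**Proof.** We may assume that $R$ is not constant. Each of these points either satisfies $|R|\le\gamma$ or lies within $\tau$ of $\{R^2=\gamma^2\}$. By (P3), the second kind has measure at most $\beta/2$ when $c$ is small. Apply (P2) to the first kind, and then (P1). ∎

The second lemma passes from monomials to all bounded members of $\mathcal P_j$. Its proof uses weighted norms, as is customary in division theorems for power series.

### 5.2 Lemma

*Let $j\ge1$. Every $f\in\mathcal P_j$ with $\sup_Z|f|\le1$ equals $P(w)$ for a homogeneous $P$ of degree $j$ with $\|P\|_1\le C^j$. The constant does not depend on $q$.*

**Proof.** Put $g=(q^T\varphi)^jf$. Then $g=P_0(\varphi)$ for some homogeneous $P_0$ of degree $j$. As a polynomial in $z$, $g$ has degree at most $Cj$, and $\|g\|_1\le C^j$ by (P1).

Consider the ideal generated by $y_i-u\varphi_i(z)$, $1\le i\le m$, in $\mathbb R[u,z,y]$. Fix a monic Gröbner basis for a lexicographic order in which $u$ and the $z$-variables exceed the $y$-variables. The polynomials $u^jg$ and $P_0(y)$ are congruent, so they have the same remainder on division by this basis [5, Ch. 2]. The remainder of $P_0(y)$ involves only $y$. Call it $P_1$. Then $P_1(u\varphi)=u^jg$, so the part $P$ of $P_1$ of degree $j$ satisfies $P(\varphi)=g$. Hence $P(w)=f$.

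To bound $P$, give each variable a weight at least one, and each monomial the product of the weights of its factors. Let $\|\cdot\|_*$ be the weighted sum of absolute coefficients. Choose the weights from the last variable to the first, each sufficiently large relative to those already chosen. Then in each of the finitely many basis elements, the leading monomial has norm at least that of all other terms together. No division step increases $\|\cdot\|_*$. Therefore

$$\|P\|_1\le\|P_1\|_*\le\|u^jg\|_*\le C^j.\qquad∎$$

For the third lemma put $N=h(k)-1$. Choose an $L^2(Z)$-orthonormal basis $f_0=1,f_1,\dots,f_N$ of $\mathcal P_k$ whose first $h(j)$ members span $\mathcal P_j$, for each $j\le k$. Applying (P2) to the numerators gives $\sup_Z|f_i|\le C^k$. Write

$$f=(f_1,\dots,f_N)^T,\qquad Y=\int f\,d\mu_s.$$

### 5.3 Lemma

*Assume (A) and fix $\gamma>0$. Let $k$ and $s/k^d$ be sufficiently large. Under $P_q$, after adjoining auxiliary randomness to the data on $[0,s]$, there is an event $\mathcal G$ of probability at least $1-\gamma$ such that*

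$$P_q(\mathcal G,\ Y\in B)\le C^{kN}|B|$$

*for every Borel set $B\subset\mathbb R^N$. All bounds are uniform in $q$.*

**Proof.** First let $z_1,\dots,z_N$ be independent and uniform on $Z$, and put $G=\sum_lf(z_l)$. We choose coordinate directions $b_1,\dots,b_N$ successively, so that the columns $\partial_{b_l}f(z_l)$ have a determinant that is not too small.

Given the first $l-1$ columns, take a unit vector $e$ orthogonal to them. The function $e^Tf$ has mean zero and $L^2$-norm one, so its oscillation is at least one. Hence some partial derivative $\partial_{b_l}(e^Tf)$ has supremum norm at least $1/a$. This derivative is a polynomial of degree at most $Ck$ divided by $(q^T\varphi)^{k+1}$. By (P2),

$$E\Big[\log^+\frac1{|e^T\partial_{b_l}f(z_l)|}\ \Big|\ z_1,\dots,z_{l-1}\Big]\le Ck.$$

The distance of column $l$ from the span of its predecessors is at least $|e^T\partial_{b_l}f(z_l)|$. The absolute determinant is the product of these distances. By Markov's inequality, it is at least $C^{-kN}$ on an event $\mathcal G_0$ of probability at least $1-\gamma/2$.

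Fix one of the $a^N$ possible sequences $(b_l)$, and fix all the other coordinates of the $z_l$. After denominators are cleared, the equation $G=y$ is a system of degree at most $CkN$ in $N$ unknowns. By (P4) it has at most $(CkN)^N$ nonsingular solutions. The change of variables formula and Fubini's theorem give

$$P(\mathcal G_0,\ G\in B)\le a^N(CkN)^NC^{kN}|B|.$$

Since $N=O(k^d)$, the right side is at most $C^{kN}|B|$ with a larger $C$.

Now return to the counting process. The probability that a period contains exactly one event, with covariate in $A\subset Z$, is

$$E\Big[e^{-\int_0^1\lambda_u du}\int_0^1\lambda_u1\{z_u\in A\}\,du\Big]\ge c|A|.$$

So the law of the configuration of a period is a mixture, in which a single uniform point has weight $c$. Label each period by its mixture component. Given the labels, the configurations of the periods are independent. Since $s/N$ is large, with probability at least $1-\gamma/2$ there are $N$ periods of the uniform kind. Condition on the labels and on the configurations of all periods except the first $N$ of that kind. Then $Y$ is a translate of $G$, and the assertion follows. ∎

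**5.4.** We can now prove the main result. Let $\bar P$ be the law under which $p$ is uniform on $\Theta$ and the data follow $P_p$.

**Theorem.** *Consider the model of section 2.1, assume (A), and fix $\delta\in(0,1)$. Suppose that an on-line algorithm satisfies*

$$\bar P\big(|\hat p_t-\bar p_t|\le\epsilon/t\big)\ge\delta$$

*at a single time $t\ge\Lambda^{d+3}$. Then at time $s=\lceil\Lambda^d\rceil$,*

$$\log|\mathcal M_s|\ge(1-o(1))\Psi(\epsilon)\qquad(\epsilon\to0),$$

*uniformly in $t$ and in the algorithm.*

**Proof.** *Step 1: separating the past from the parameter.* The score $S_t$ is $W^2n_t$-Lipschitz on $\Theta$. By lemma 2.3 and dominated convergence, the event

$$\mathcal E=\{|S_t(\hat p_t)|\le W^2C_1\epsilon,\ \ |\hat p_t-p|\le2\rho_t\}$$

has $\bar P$-probability at least $\delta/2$ for small $\epsilon$.

Divide $\Theta$ into congruent cubes of side $\rho\in[\frac12s^{-1/2},s^{-1/2}]$. For one of them, say $Q$ with centre $q$, we have $\bar P(\mathcal E\mid p\in Q)\ge\delta/2$. For $p\in Q$, the likelihood ratio of the data on $[0,s]$ satisfies

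$$E_q\Big(\frac{dP_p}{dP_q}\Big)^2=E\exp\int_0^s\frac{((p-q)^T\phi_u)^2}{q^T\phi_u}\,du\le C.$$

Define a law $\tilde P$ by taking $p$ uniform on $Q$, generating the data up to time $s$ with parameter $q$, and generating the later data with parameter $p$. By the Cauchy–Schwarz inequality, $\tilde P(\mathcal E)\ge\delta_1$ for a constant $\delta_1>0$.

*Step 2: two pasts with the same state.* Let $x$ consist of the data and random numbers up to time $s$, together with the labels of lemma 5.3. Let $\zeta$ consist of $p$ and the later data and random numbers. Under $\tilde P$ these are independent, and $\hat p_t$ is a function of $(M_s,\zeta)$.

Draw a conditionally independent copy $x'$ of $x$ given $M_s$, independently of $\zeta$. Primes refer to this copy. By Jensen's inequality,

$$\tilde P(\mathcal E\cap\mathcal E')=\tilde E\big[\tilde P(\mathcal E\mid M_s,\zeta)^2\big]\ge\delta_1^2=:2\beta.$$

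Both pasts give the same $\hat p_t$, and the later data contribute equally to both scores. Thus on $\mathcal E\cap\mathcal E'$, the function $\Delta=S_s-S_s'$ satisfies $|\Delta|\le2W^2C_1\epsilon$ at some point of $\Theta$ within $2\rho_t$ of $p$.

Call $(x,x')$ *close* if this last property holds for at least a fraction $\beta$ of the points $p\in Q$. Since $p$ is uniform and independent of $(x,x')$, the pair is close with probability at least $\beta$.

*Step 3: close pasts have close moments.* Put $k=\lfloor\Lambda/\log(1/\rho)\rfloor$. Since $\log(1/\rho)\sim\frac d2\log\Lambda$ and $t\ge\Lambda^{d+3}$, we have for small $\epsilon$

$$\epsilon\le\rho^k,\qquad s\le2^k,\qquad s/k^d\to\infty,\qquad k\rho_t/\rho\to0.\tag{5.1}$$

Take a close pair with $n_s,n_s'\le C_1s$, and put $\nu=\mu_s-\mu_s'$. By (3.1) and (5.1), on $[-1,1]^m$ the function $y\mapsto\Delta(q+\rho y)$ is within $(C\rho)^k$ of

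$$R(y)=\Phi_s'-\Phi_s+\sum_{j=1}^k\rho^{j-1}\int w\,(-y^Tw)^{j-1}d\nu.$$

Lemma 5.1, with $\tau=2\rho_t/\rho$, applies to each component of $R$. All coefficients of $R$ are therefore at most $(C\rho)^k$ in absolute value.

For $2\le j\le k$, the $\nu$-integral of each monomial of degree $j$ in $w$ occurs among these coefficients, multiplied by $\pm\rho^{j-1}$ and a positive integer. Lemma 5.2 now gives $\|\nu\|_{(j)}\le C^k\rho^{k-j+1}$ for these $j$. Since $\|\nu\|_{(1)}\le\|\nu\|_{(2)}$, it follows that

$$\|\nu\|_{(j)}\le C^k\rho^{k-j}\qquad(1\le j\le k).$$

Let $j_i$ be the least $j$ with $f_i\in\mathcal P_j$. Then $Y'-Y$ lies in a fixed box $B$ with sides $C^k\rho^{k-j_i}$. Moreover,

$$\sum_{i=1}^N(k-j_i)=\sum_{j=0}^{k-1}(h(j)-1)=H(k-1)-k,$$

so $|B|\le C^{kN}\rho^{H(k-1)-k}$.

*Step 4: counting states.* Apply lemma 5.3 with $\gamma=\beta/4$. By Chebyshev's inequality, $n_s,n_s'\le C_1s$ with probability tending to one, uniformly in $q$. Steps 2 and 3 therefore give

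$$\tilde P(\mathcal G',\ Y'\in Y+B)\ge\beta/2.$$

Given $M_s=\sigma$, the copy $x'$ is independent of $Y$. Its conditional law is at most $1/\tilde P(M_s=\sigma)$ times its unconditional law. Summing over $\sigma$, we obtain

$$\beta/2\le|\mathcal M_s|\,\sup_yP_q(\mathcal G,\ Y\in y+B)\le|\mathcal M_s|\,C^{kN}\rho^{H(k-1)-k}.$$

Hence

$$\log|\mathcal M_s|\ge(H(k-1)-k)\log(1/\rho)-O(k^{d+1}).$$

By (2.2) and the choice of $k$ and $\rho$, the right side is $(1-o(1))\Psi(\epsilon)$. ∎

### 5.5 Corollary

*Assume (A) and fix $\delta\in(0,1)$. Let $B(t,\alpha)$ be the least memory up to time $t$ of an algorithm, which may depend on $t$, with $\bar P(|\hat p_t-\bar p_t|\le t^{-\alpha})\ge\delta$. As $t\to\infty$:*

*(a) $B(t,\alpha)$ is of exact order $\log t$ if $0<\alpha\le1$;*

*(b) $B(t,\alpha)$ is given by (1.1) if $\alpha>1$.*

**Proof.** By dominated convergence, theorem 4.1(b) also holds under $\bar P$. For (b), apply theorems 4.1 and 5.4 with $\epsilon=t^{1-\alpha}$, and note that $\log t=o(\Psi)$.

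The upper bound in (a) follows from theorem 4.1 with a small fixed $\epsilon$. For the lower bound, lemma 2.3 shows that $p$ lies within $t^{-\alpha}+\rho_t$ of one of $|\mathcal M_t|$ fixed points, with probability at least $\delta/2$. Thus $|\mathcal M_t|(t^{-\alpha}+\rho_t)^m\ge c$. ∎

### 5.6 Examples

In each case $\Theta$ is chosen so that the intensity is positive, and $\alpha>1$.

(i) Let $\phi_t=(1,1+\sin2\pi t)^T$, the example of [12] with time rescaled. Take $\varphi(z)=(1,2z)^T$. The occupation density is the arcsine density, so (A) holds. Here $h(j)=j+1$, and

$$B(t,\alpha)\sim(\alpha-1)^2\frac{(\log t)^2}{\log\log t}.$$

(ii) Let the regressors be the trigonometric functions of period one and order at most $r$. They have the required form, with covariate $\tan(\pi t/2)$ for $|t|\le\frac12$, rescaled to $[0,1]$. Now $h(j)=2rj+1$, and the memory is asymptotically $2r$ times that in (i).

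(iii) Take an intercept and $m-1$ independent uniform covariates, drawn anew in each period. Then $d=m-1$ and $D=1$, so the memory has order $(\log t)^m/(\log\log t)^{m-1}$.

## 6. Other models

The threshold $1/t$ is not peculiar to counting processes. Let $X_1,X_2,\dots$ be i.i.d. with values in a finite union $\mathcal X$ of disjoint closed cubes in $\mathbb R^a$. Suppose that their density $f_p(x)$ is positive and jointly analytic near $\Theta\times\mathcal X$, where now $m\ge1$. Suppose also that $p$ is identifiable and that the Fisher information is nonsingular. We keep the notation $\ell_t,S_t,\bar p_t$. The model is a *curved exponential family* if the functions $\log(f_p/f_q)$ span a finite-dimensional space.

### 6.1 Theorem

*For such a model the conclusions of theorem 4.1 hold with $d=m$ and $D=1$. Moreover, the following are equivalent.*

*(i) The model is a curved exponential family.*

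*(ii) For some $K$ there is a recursion $M_t=u_t(M_{t-1},X_t)$ in $\mathbb R^K$, with $C^1$ maps $u_t$ and measurable outputs $\hat p_t=g_t(M_t)\in\Theta$, such that $t(\hat p_t-\bar p_t)\to0$ in $P_p$-probability for all $p$ in a set of positive measure.*

*(iii) For some $\alpha>1$ there are on-line algorithms with memory $O(\log t)$, one for each horizon $t$, such that $t^\alpha(\hat p_t-\bar p_t)\to0$ in $P_p$-probability for all $p$ in a set of positive measure.*

**Proof.** Regard every observation as an event, and put $\Phi_t=0$ and $F_\mu(v)=\int\nabla\log f_v\,d\mu$. The uniform law of large numbers confines near-maximizers of $\ell_t$ to a small fixed ball about $p$, on which eventually $-\nabla S_t\ge\kappa tI$. Lemma 2.3 then follows as before.

Let $\mathcal P_j$ be spanned by the constants and the parameter derivatives of $\log f_q$ of orders $1,\dots,j$. Its dimension is at most $\binom{j+m}m$, and Cauchy's estimates give (3.2) for a suitable $W$. Lemma 3.1 and theorem 4.1 use only these facts and the Lipschitz dependence of the log-likelihood and score on each observation. This proves the first assertion.

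If (i) holds, the likelihood is determined by the running sums of finitely many analytic functions, which gives (ii). Rounding their terms to multiples of $t^{-2\alpha-1}$ changes $\ell_t$ by $O(t^{-2\alpha})$. By lemma 2.3 this moves the maximizer by $O_P(t^{-\alpha-1/2})$, which gives (iii).

Suppose now that (i) fails, but that (ii) or (iii) holds on a set $E$ of interior parameters of positive measure. On the interior $U$ of one of the cubes of $\mathcal X$, the components of the scores $\nabla\log f_p$ span an infinite-dimensional space. This remains true when $p$ is restricted to $E$. Indeed, a finite combination of point evaluations that annihilates them for $p\in E$ does so for all $p$, by analyticity.

Given $N$, choose score components $\psi_1,\dots,\psi_N$, belonging to parameters $p_1,\dots,p_N\in E$, that are linearly independent modulo constants on $U$. The vectors $\partial_b\psi(x)$, for $x\in U$ and $b\le a$, span $\mathbb R^N$. Hence the analytic map

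$$G(x_1,\dots,x_N)=\sum_{l=1}^N\psi(x_l)$$

has rank $N$ somewhere on $U^N$, and so has rank $N$ off a closed null set. Its $i$th component is a component of $S_N(p_i)$.

The quantity $V_t=-(S_t-S_N)(\hat p_t)$ depends on the first $N$ observations only through $M_N$. When $S_t(\bar p_t)=0$,

$$|V_t-S_N(p)|\le Ct|\hat p_t-\bar p_t|+CN|\hat p_t-p|.\tag{6.1}$$

Under (ii), take $N=K+1$. For $p\in E$ the right side of (6.1) tends to zero in probability. Two conditionally independent pasts with the same $M_N$, continued by the same data, therefore have the same $S_N(p)$ almost surely. Consequently $G$ is almost everywhere a measurable function of $M_N$. We finish with the classical rank argument [1]. On a nonempty open subset of $U^N$, the $C^1$ map $M_N$ has constant rank at most $K$. By the constant rank theorem, Fubini's theorem and continuity, $G$ is locally constant on its fibres. Then $G$ has rank at most $K$ on an open set, a contradiction.

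Under (iii), we may assume $\alpha<3/2$. The right side of (6.1) is then $o_P(t^{1-\alpha})$. This remains so when the first $N$ observations are uniform on $U^N$, since the densities are bounded below. Continue the algorithm from $M_N$ with $N$ independent data streams, having parameters $p_1,\dots,p_N$. By Fubini's theorem, for large $t$ we can fix these streams and their random numbers so that, with probability at least $1/2$, $G$ lies within $t^{1-\alpha}$ of a function of $M_N$. The law of $G$ is absolutely continuous. Hence $|\mathcal M_N|\,t^{N(1-\alpha)}$ is bounded away from zero, and the memory is at least $N(\alpha-1)\log t-O(1)$. Since $N$ is arbitrary, this contradicts (iii). ∎

## 7. Remarks

**7.1.** The argument against (ii) also applies to a counting process satisfying (A) with deterministic analytic regressors. Take for $U^N$ the event times when each of the first $N$ periods contains exactly one event. The components of $\phi/p^T\phi$ span an infinite-dimensional space, because a finite-dimensional span would contain their parameter derivatives, and hence every $\mathcal P_j$. This proves the remark in [12] in a stronger form. For $m\ge2$, no recursion of fixed dimension whose state is $C^1$ in the event times comes within $o_P(1/t)$ of $\bar p_t$, except for a null set of parameters. Some smoothness is needed in this rank argument, since a continuous real function of several variables can be almost everywhere injective [6].

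**7.2.** The jump at $\alpha=1$ is due to the single pass over the data. With two passes, memory $O(\log t)$ suffices for every $\alpha$ and $\delta$. The first pass finds a grid point $q$ within $2/t$ of $\bar p_t$. The second uses lemma 3.1 with this fixed centre, $\rho=2/t$ and $\eta=t^{-\alpha-1}$, for which $k$ is bounded.

**7.3.** Only the state carried from one period to the next has been counted. This makes the lower bound stronger, but it means that no claim is made about the time or work space needed to search the sets $\mathcal C$. We have not determined the constant in corollary 5.5(a), nor proved the lower bound for self-exciting regressors.

## References

1. E.W. Barankin & A.P. Maitra, *Generalization of the Fisher–Darmois–Koopman–Pitman theorem on sufficient statistics*, Sankhyā A 25 (1963), 217–244.
2. T. Berg, O. Ordentlich & O. Shayevitz, *Statistical inference with limited memory: a survey*, arXiv:2312.15225.
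3. M. Braverman, S. Garg & O. Zamir, *Tight space complexity of the coin problem*, ECCC Report TR21-083, 2021.
4. Yu.A. Brudnyi & M.I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR Izv. 7 (1973), 345–356.
5. D. Cox, J. Little & D. O'Shea, *Ideals, Varieties, and Algorithms*, 4th ed., Springer, 2015.
6. J.L. Denny, *A continuous real-valued function on $E^n$ almost everywhere 1-1*, Fund. Math. 55 (1964), 95–99.
7. B. Efron, *Defining the curvature of a statistical problem (with applications to second order efficiency)*, Ann. Statist. 3 (1975), 1189–1242.
8. L. Gerencsér, *Strong approximation of the recursive prediction error estimator of the parameters of an ARMA process*, Systems Control Lett. 21 (1993), 347–351.
9. J.H. Huggins, R.P. Adams & T. Broderick, *PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference*, Advances in Neural Information Processing Systems 30, 2017.
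10. A.N. Kolmogorov & V.M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk 14:2 (1959), 3–86.
11. Z. Li & Y. Song, *Higher-order equilibrium tracking for EM-compressible online estimation*, arXiv:2605.08864.
12. P.J.C. Spreij, *An on-line parameter estimation algorithm for counting process observations*, CWI Report OS-R8406, 1984; IEEE Trans. Inform. Theory 32 (1986), 300–303.
13. P.J.C. Spreij, *Recursive parameter estimation for counting processes with linear intensity*, Stochastics 18 (1986), 277–312.
14. P.J.C. Spreij, *Recursive approximate maximum likelihood estimation for a class of counting process models*, J. Multivariate Anal. 39 (1991), 236–245.
15. R. Wongkew, *Volumes of tubular neighbourhoods of real algebraic varieties*, Pacific J. Math. 159 (1993), 177–184.
16. Z. Wu, Z. Wang & M. Deng, *The cost of working memory in streaming mean estimation*, arXiv:2610.39540.
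17. Y. Yomdin, *Remez-type inequality for discrete sets*, Israel J. Math. 186 (2011), 45–60.
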